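# THE LEAST DELAY OF A UNIFORM SEARCHING PLAN FOR A TEAM OF SEARCHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of $R$ boxes and may be overlooked on inspection. Chew showed that a lone searcher has a plan which maximizes the probability of detection by every deadline at once. We extend this theorem to teams. We assume that the inspections possible in one stage form an integral polymatroid, that detection does not depend on who inspects, and that successive inspections of a box have nonincreasing probabilities of being the successful one.

For each such team we determine all nondecreasing functions $d$ for which some single plan always does as well in $d(k)$ stages as any plan can do in $k$ stages, for every $k$. One may take $d(k)=k$ exactly when the team consists of unrestricted pools of searchers serving disjoint groups of boxes. One may always take $d(k)\le ek$, and no smaller constant serves all teams. For $m$ searchers who must inspect different boxes, with $R\ge 2m-1$, the least asymptotic factor is $1/(1-(1-1/m)^m)$, and an index rule attains it. For these searchers we also show that Blackwell's rule, with unequal inspection times, comes within a factor $4/3$ of the least expected searching time.

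## 1. Summary and Introduction

A repairman looking for a fault seldom knows how long he will be allowed to look. Chew [1] proved that he does not need to know. Suppose the fault is in box $i$ with probability $p_i$, and each inspection of that box independently overlooks it with probability $\alpha_i<1$. If the repairman always inspects where immediate success is most probable, he minimizes $P[N>k]$ for every $k$, where $N$ is the stage of detection. Such a plan is called uniformly optimal.

A crew of repairmen is less fortunate. Let two searchers inspect different boxes at each stage, with $p=(0.3,\,0.3,\,0.4)$ and $\alpha=(0,\,0,\,\tfrac12)$. The only best first stage is $\{1,2\}$, and a plan beginning with it succeeds within two stages with probability at most $0.8$. The plan $\{1,3\},\{2,3\}$ succeeds with probability $0.9$. Thus no plan is uniformly optimal. We ask how much extra time a single plan needs in order to match the best plan for every deadline.

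For one searcher, Blackwell minimized the expected searching time when inspection times are unequal (see Matula [2]), and more general detection laws are treated by Kadane [3] and Stone [4]. The closest work on teams is that of Song and Teneketzis [5]. They maximize the probability of detection by a given deadline for $m$ searchers in different boxes, and give conditions under which the myopic plan does so. Ding and Castañón [6] solve the problem with given budgets when each searcher can reach only some boxes. The plans in [5] and [6] depend in general on the deadline or budget. We know of no earlier determination of what a team can guarantee for all deadlines together.

In section 2 we give a necessary and sufficient condition for a delay to be attainable, for any team described by an integral polymatroid. This class includes the teams of [5] and [6], and Chew's theorem is the case of one searcher. Sufficiency holds for all nonincreasing detection laws, while necessity holds already in Chew's model, even for randomized plans. In section 3 we find the least delay factor of each team, show that its supremum over teams is $e$, and identify the teams that need no delay. Section 4 treats $m$ searchers in different boxes, and section 5 measures what they lose by keeping the rules of Chew and Blackwell.

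Several ideas come from machine scheduling. The counting inequality in our condition was used for machines of different speeds by Epstein and Sgall [7]. Ebenlendr, Jawor and Sgall [8] showed that it determines the best on-line preemptive ratio for those machines. The constant $1/(1-(1-1/m)^m)$ and its extremal sequence occur in on-line scheduling in Chen, van Vliet and Woeginger [9]. The constant $e$ occurs for servers with nested access in Bar-Noy, Freund and Naor [10]. In those problems the loss comes from ignorance of future jobs. Here everything but the deadline is known. Other debts are noted where they arise.

## 2. The Main Problem

Let $B=\{1,\dots,R\}$. We call the $n$th inspection of box $i$ the *look* $(i,n)$. Its *weight* $w_{i,n}$ is the probability that the object is in box $i$ and would first be detected on that inspection. We assume throughout that the weights sum to 1 and that

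$$w_{i,1}\ge w_{i,2}\ge\cdots\qquad(i\in B).$$

Such a problem is called *regular*. Chew's problems, in which $w_{i,n}=p_i\alpha_i^{\,n-1}(1-\alpha_i)$, are called *geometric*.

A *team* is an integer-valued, nondecreasing function $f$ on the subsets of $B$, with $f(\emptyset)=0$ and $f(\{i\})\ge1$, which is submodular:

$$f(U\cup V)+f(U\cap V)\le f(U)+f(V).$$

Write $x(U)=\sum_{i\in U}x_i$. In one stage the team may make $x_i$ inspections of box $i$, for any nonnegative integers $x_i$ such that $x(U)\le f(U)$ for all $U$. The following are examples.

- For one searcher, $f(U)=1$ when $U\neq\emptyset$.
- For $m$ searchers who must inspect different boxes, $f(U)=\min(|U|,m)$.
- For searchers with limited access who may share a box, $f(U)$ is the number of them who can reach some box of $U$.

Since the search ends at the first success, a *plan* $\delta$ is just a sequence of stages. A *randomized plan* is a probability mixture of plans. If $\delta$ makes $n_i(k)$ inspections of box $i$ in its first $k$ stages, then

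$$P[N>k\mid\delta]=\sum_i\sum_{n>n_i(k)}w_{i,n}.$$

Let $q_k$ be the minimum of this quantity over all plans. A *delay function* is a nondecreasing map $d$ of the positive integers into themselves, extended by $d(0)=0$. We seek one plan $\delta^*$ with

$$P[N>d(k)\mid\delta^*]\le q_k\qquad\text{for all }k\ge1. \tag{2.1}$$

For a vector $x\ge0$ put

$$\|x\|=\max_{U\ne\emptyset}\frac{x(U)}{f(U)}.$$

Given a numbering of the boxes, put

$$x^j=(x_1,\dots,x_j,0,\dots,0),\qquad s_j=f(\{j,\dots,R\})-f(\{j+1,\dots,R\})\ge 0.$$

For integers $0\le d_1\le\dots\le d_R$, telescoping gives

$$\sum_{t\ge1}f(\{j:d_j\ge t\})=\sum_{j=1}^R s_jd_j. \tag{2.2}$$

**Theorem 1:** *For a team $f$ and a delay function $d$, the following are equivalent.*

*(a) Every regular problem has a nonrandomized plan satisfying (2.1).*

*(b) Every geometric problem has a possibly randomized plan satisfying (2.1).*

*(c) For every numbering of the boxes and every nonnegative integer vector $x$,*

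$$x(B)\le\sum_{j=1}^R s_j\,d\big(\lceil\|x^j\|\rceil\big). \tag{2.3}$$

When these hold we call $d$ *attainable*. For one searcher $s_R=1$, the other $s_j$ vanish, and $\|x\|=x(B)$. Hence $d(k)=k$ is attainable, and the plan constructed below is then Chew's.

We prove the theorem through two lemmas, using three standard facts about matroids on a finite set $L$ (see [11] and [12]).

**(M1)** Let $g$ be integer-valued, nondecreasing and submodular, with $g(\emptyset)=0$. The sets $A$ such that $|A'|\le g(A')$ for all $A'\subseteq A$ are the independent sets of a matroid. Its rank function is $r(A)=\min_{A'\subseteq A}\,[g(A')+|A\setminus A'|]$.

**(M2)** Given matroids with rank functions $r_1,\dots,r_T$, the set $L$ can be partitioned into possibly empty sets $I_t$, with $I_t$ independent in the $t$th matroid, if and only if $|A|\le\sum_t r_t(A)$ for all $A\subseteq L$.

**(M3)** For nonnegative weights, scanning the elements in nonincreasing order of weight, and keeping each one that preserves independence, gives an independent set of greatest weight.

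For a set $A$ of looks, let $b(A)$ be the set of their boxes.

**Lemma 1:** *Let each look $\ell$ of a finite set $L$ have a positive integer deadline $D(\ell)$, and write $A_t=\{\ell\in A:D(\ell)\ge t\}$. The looks can be assigned to feasible stages, each by its deadline, if and only if*

$$|A|\le\sum_{t\ge1}f(b(A_t))\qquad\text{for all }A\subseteq L. \tag{2.4}$$

*Here the order of the looks within a box is disregarded. In particular, an integer allocation $x$ can be carried out in $k$ stages if and only if $\|x\|\le k$.*

**Proof:** Stage $t$ can contain at most $f(b(A_t))$ looks of $A$, so (2.4) is necessary.

For sufficiency apply (M1) to $g(A)=f(b(A))$. The independent sets are the sets of looks that fit into one stage. Making loops of the looks with deadline before $t$ gives a matroid with rank function $r(A_t)$. If no assignment exists, then by (M2) there is a minimal set $A$ with $|A|>\sum_t r(A_t)$. For each $\ell\in A$,

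$$\sum_t r(A_t\setminus\{\ell\})\ge|A|-1\ge\sum_t r(A_t),$$

so deleting one look never lowers any $r(A_t)$. If the minimum defining $r(A_t)$ were attained at a proper subset $A'$, deleting a look of $A_t\setminus A'$ would lower the rank. Hence $r(A_t)=f(b(A_t))$ for every $t$, and $A$ violates (2.4).

The last assertion is the case in which all deadlines equal $k$. ∎

The next lemma says that the best allocations for different deadlines can be chosen to increase with the deadline. Greedy allocation for one deadline is classical [13]. The monotonicity reflects a known property of matroid unions, and we prove it directly.

**Lemma 2:** *In every regular problem there are integer vectors $0=z(0)\le z(1)\le z(2)\le\cdots$ such that $\|z(k)\|\le k$ and the allocation $z(k)$ has failure probability $q_k$.*

**Proof:** List the looks of positive weight in nonincreasing order of weight, keeping the looks of each box in their natural order. This is possible because the weights are summable. For a given $k$, scan the list and accept a look whenever the vector counting the accepted looks keeps norm at most $k$. Once a box is refused it is always refused. The accepted looks therefore form an initial segment in each box, and we let $z(k)$ count them.

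Apply (M1) with $kf$ in place of $f$, and (M3) on sufficiently long finite parts of the list. It follows that $z(k)$ has the greatest weight among allocations of norm at most $k$. By Lemma 1 its failure probability is $q_k$.

Suppose some look is accepted for $k$ and refused for $k+1$, and let $(i,n)$ be the first. Let $x$ and $y$ count the looks accepted before it for $k$ and for $k+1$ respectively, so that $x\le y$.

Call $V$ tight if $x(V)=kf(V)$. By submodularity a union of tight sets is tight, so there is a largest tight set $V$. Since $(i,n)$ is accepted for $k$, we have $i\notin V$. A box refused earlier for $k$ belonged to a set which was tight then and has remained so. Hence no box outside $V$ has been refused for $k$, and $x=y$ outside $V$.

Since $(i,n)$ is refused for $k+1$, some $U$ containing $i$ has $y(U)=(k+1)f(U)$. The set $U\cup V$ is not tight. Therefore

$$(k+1)[f(U)-f(U\cap V)]\le y(U\setminus V)=x(U\setminus V)<k[f(U\cup V)-f(V)].$$

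The right side is at most $k[f(U)-f(U\cap V)]$. As this bracket is nonnegative, we have a contradiction. ∎

The difference $z(k+1)-z(k)$ need not be a feasible stage, and this is why delay arises. For a look of positive weight, let $\kappa(i,n)$ be the least $k$ with $z_i(k)\ge n$. It is at most the position of the look in the list, because $\|x\|\le x(B)$.

**Proof of Theorem 1:** Clearly (a) implies (b).

*(c) implies (a).* Fix $H$. Give each of the finitely many looks with $\kappa(\ell)\le H$ the deadline $d(\kappa(\ell))$. Let $A$ be a set of these looks, containing $x_i$ looks of box $i$. Let $k_i$ be the largest value of $\kappa$ among those $x_i$ looks, with $k_i=0$ if there are none.

Number the boxes so that $k_1\le\dots\le k_R$. Lemma 2 gives $x^j\le z(k_j)$, and so $\lceil\|x^j\|\rceil\le k_j$. Also $b(A_t)=\{j:d(k_j)\ge t\}$. By (2.2) and (2.3),

$$\sum_t f(b(A_t))=\sum_j s_j\,d(k_j)\ge x(B)=|A|.$$

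Lemma 1 now gives a plan such that, for all $k\le H$,

$$n_i(d(k))\ge z_i(k)\qquad(i\in B). \tag{2.5}$$

Each stage admits only finitely many choices. A diagonal argument as $H\to\infty$ therefore gives one plan satisfying (2.5) for all $k$. This plan satisfies (2.1).

*(b) implies (c).* Fix a numbering and an integer vector $x\ne0$. Put $J=\{j:x_j>0\}$ and $k_j=\lceil\|x^j\|\rceil$. We construct a geometric problem in which (2.1) forces $x_j$ inspections of box $j$ by stage $d(k_j)$.

For $j=R,R-1,\dots,1$ define

$$a_j=1+\sum_{h>j}g_h,\qquad g_j=\begin{cases}a_j(x_j-1)+1,&j\in J,\\0,&j\notin J,\end{cases}$$

and put $u_j=\sum_{h<j}g_h$ for $1\le j\le R+1$. Choose $0<\eta<R^{-2}$. Let $\alpha_j=\eta^{a_j}$. Let $p_j=\eta^{u_j}/Z$ for $j\in J$ and $p_j=0$ otherwise, where $Z$ is the normalizing constant. An allocation $n$ fails with probability

$$Z^{-1}\sum_{h\in J}\eta^{\,u_h+a_hn_h}.$$

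Fix $j\in J$ and consider $n=x^j$. The exponent for $h\le j$ is $u_h+a_hx_h=u_{R+1}$, and the exponent for $h>j$ is $u_h$. Each is at least $u_{j+1}$. By Lemma 1,

$$q_{k_j}\le R\,\eta^{u_{j+1}}/Z.$$

On the other hand, any allocation with $n_j\le x_j-1$ fails with probability at least $\eta^{u_{j+1}-1}/Z$.

A randomized plan satisfying (2.1) thus has $n_j(d(k_j))<x_j$ with probability at most $R\eta$. Since $R^2\eta<1$, some realization has $n_j(d(k_j))\ge x_j$ for every $j$. Stage $t$ of this realization contributes at most $f(\{j:d(k_j)\ge t\})$ to $\sum_j n_j(d(k_j))$. The $k_j$ are nondecreasing, so summing over $t$ and using (2.2) gives (2.3). ∎

For deadlines up to a given $H$ the construction is effective. It consists of $H$ greedy scans and one matroid partition.

## 3. The Least Delay Factor

Define

$$c(f)=\max\ \frac{x(B)}{\sum_j s_j\|x^j\|}, \tag{3.1}$$

where the maximum is over all numberings and all nonzero real $x\ge0$. The denominator is positive because $s_R\ge1$, and the maximum exists by homogeneity and compactness. A vector supported on the last box shows that $c(f)\ge1$.

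We say that a team *consists of pools* if there are a partition $B_1,\dots,B_r$ of the boxes and positive integers $m_1,\dots,m_r$ such that $f(U)$ is the sum of those $m_h$ for which $U$ meets $B_h$. This means that $m_h$ searchers serve the group $B_h$ and may share boxes freely.

**Theorem 2:** *Let $f$ be any team.*

*(i) The delay $\lceil c(f)k\rceil$ is attainable, and every attainable $d$ has $\limsup_k d(k)/k\ge c(f)$.*

*(ii) Let $d_0(k)$ be the least integer with $\frac1k+\frac1{k+1}+\dots+\frac1{d_0(k)}\ge1$. Then $d_0$ is attainable and $d_0(k)\le ek$. The supremum of $c(f)$ over all teams and all $R$ is $e$.*

*(iii) The delay $d(k)=k$ is attainable if and only if the team consists of pools.*

**Proof:** (i) The first assertion follows from (2.3) and (3.1). For the second, suppose the upper limit $c'$ is finite. Apply (2.3) to $Kx$, divide by $K$, and let $K\to\infty$. This gives $x(B)\le c'\sum_j s_j\|x^j\|$ for integer $x$. By homogeneity and continuity it holds for all real $x\ge0$.

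(ii) The function $d_0$ is nondecreasing. It is at most $\lfloor ek\rfloor$, because

$$\sum_{t=k}^{\lfloor ek\rfloor}\frac1t\ge\log\frac{\lfloor ek\rfloor+1}{k}>1.$$

To verify (2.3), put $k_j=\lceil\|x^j\|\rceil$ and $W_t=\{j:k_j\le t\le d_0(k_j)\}$. If $j$ is the largest member of $W_t$, then $x(W_t)=x^j(W_t)\le t\,f(W_t)$. Hence, by (2.2),

$$\sum_j s_j\,d_0(k_j)\ge\sum_{t\ge1}f(W_t)\ge\sum_{t\ge1}\frac{x(W_t)}t=\sum_{j:\,x_j>0}x_j\sum_{t=k_j}^{d_0(k_j)}\frac1t\ge x(B).$$

Thus $d_0$ is attainable, and $c(f)\le e$ by (i).

For the lower bound take $R$ searchers, of whom the $j$th can reach boxes $1,\dots,j$. Then $f(U)=R+1-\min U$ for nonempty $U$, and every $s_j$ is 1. Let $x_i=1/(R+1-i)$. We have $\|x^R\|\le1$. For $j<R$, with $u=R-j$,

$$\|x^j\|=\max_{u<v\le R}\frac1v\Big(\frac1{u+1}+\dots+\frac1v\Big)\le\max_{v>u}\frac{\log(v/u)}v\le\frac1{eu}.$$

Writing $H_R=1+\frac12+\dots+\frac1R$, we obtain $c(f)\ge H_R/(1+H_R/e)$, which tends to $e$.

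(iii) Suppose the team consists of pools. If $j$ is the last box of $B_h$ in a numbering, then $s_j=m_h$ and $x(B_h)\le m_h\|x^j\|$. Summing over $h$ gives $c(f)=1$, and (i) applies.

Conversely, suppose $d(k)=k$ is attainable, so that $c(f)=1$. Fix a box $i$, write $f_i=f(\{i\})$, and put

$$C_i=\{j:f(\{i,j\})=f_i\},\qquad S=B\setminus C_i.$$

Submodularity gives $f(C_i)=f_i$.

Define $x$ on $S$ by the successive increments of $f$ as the boxes of $S$ are added one at a time. Then $x(S)=f(S)$, and $x(U)\le f(U)$ for $U\subseteq S$. Put $x_i=Kf_i$ with $K=1+f(S)$, and put $x=0$ on the rest of $C_i$. Any $U$ which contains $i$ and meets $S$ has $f(U)\ge f_i+1$. It follows that $\|x\|\le K$.

Number the boxes with $C_i\setminus\{i\}$ first, then $S$, then $i$. Since $c(f)=1$,

$$f(S)+Kf_i\le[f(S\cup\{i\})-f_i]+Kf_i.$$

Thus $f(B)\ge f(S)+f(C_i)$. For any $U$, submodularity gives

$$f(B)-f(U)\le[f(S)-f(U\cap S)]+[f(C_i)-f(U\cap C_i)].$$

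Combining these two inequalities with subadditivity, we find

$$f(U)=f(U\cap C_i)+f(U\setminus C_i)\qquad\text{for all }U\text{ and }i. \tag{3.2}$$

Let $j\in C_i$. If $i\notin C_j$, then (3.2) for $j$ gives $f(\{i,j\})=f_i+f_j>f_i$, which is false. Hence $i\in C_j$, and $f_j=f_i=f(C_i)$. This implies $C_i\subseteq C_j$, and by symmetry $C_i=C_j$. The distinct sets $C_i$ therefore partition $B$, and $f$ is constant on the nonempty subsets of each. By (3.2) the team consists of pools. ∎

By (ii), every team has, in every regular problem, a plan under which $N/e$ is stochastically no larger than $N$ is under any other plan.

## 4. A Special Case

In the rest of the paper there are $m\le R$ searchers who must inspect different boxes. Then

$$f(U)=\min(|U|,m),\qquad\|x\|=\max\big(\max_i x_i,\ x(B)/m\big).$$

Put

$$c_m=\frac1{1-(1-1/m)^m}.$$

Thus $c_1=1$, $c_2=4/3$, $c_3=27/19$, and $c_m<e/(e-1)<1.582$.

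For a look of positive weight define the index

$$D(i,n)=\min_{n'\ge n,\ w_{i,n'}>0}\big[\lceil c_m\kappa(i,n')\rceil-(n'-n)\big],$$

and give looks of weight zero the index $\infty$. Since $\kappa(i,n')\ge n'$, the bracket is at least $n+(c_m-1)n'$. Hence $D(i,n)\ge n$, and for $m\ge2$ only finitely many $n'$ need be examined.

Let $\delta^*$ inspect, at each stage, $m$ boxes whose next looks have the smallest indices. The device of moving deadlines back along a chain is due to Brucker, Garey and Johnson [14].

**Theorem 3:** *In every regular problem, $P[N>\lceil c_mk\rceil\mid\delta^*]\le q_k$ for all $k$. If $R\ge2m-1$, then $c(f)=c_m$, so that no smaller asymptotic factor is attainable, even for geometric problems and randomized plans.*

**Proof:** The last $m$ of the $s_j$ equal 1 and the others vanish. Put $\beta=1-1/m$, and let $S_h=x^{R-m+h}(B)$ for $0\le h\le m$, with $x^0=0$. For $h\ge1$, the norm $\|x^{R-m+h}\|$ is at least $S_h/m$ and at least $S_h-S_{h-1}$. Averaging these bounds with weights $\beta^{h-1}$ and $1-\beta^{h-1}$ gives

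$$\|x^{R-m+h}\|\ge(1-\beta^h)S_h-(1-\beta^{h-1})S_{h-1}.$$

The right sides sum to $(1-\beta^m)\,x(B)$. Hence $c(f)\le c_m$.

Equality is clear for $m=1$. For $m\ge2$ and $R\ge2m-1$, let $x$ consist of $R-2m+1$ zeros, then $m$ ones, then $\beta^{-1},\dots,\beta^{-(m-1)}$. For $1\le h\le m$ we have $S_h=m\beta^{-(h-1)}$ and $\|x^{R-m+h}\|=\beta^{-(h-1)}$. The ratio in (3.1) is then $c_m$.

It remains to examine $\delta^*$. By the proof of Theorem 1, some plan satisfies (2.5) with $d(k)=\lceil c_mk\rceil$. That plan makes the $n'$th inspection of box $i$ by stage $\lceil c_m\kappa(i,n')\rceil$. As it inspects a box at most once in each stage, it makes the $n$th inspection by stage $D(i,n)$. Consequently, for every $T$, at most $mT$ looks have index at most $T$.

Suppose $\delta^*$ fails to make some look by the stage given by its index. Choose such a look $(i,n)$ with the least index $T$, and call a look urgent if its index is at most $T$. Finite indices increase strictly along each box, so the urgent looks form an initial segment of each box.

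Some stage $t\le T$ contains fewer than $m$ urgent looks, since otherwise there would be at least $mT+1$ of them. From stage $t$ on, fewer than $m$ boxes have urgent looks left, and all these boxes are inspected. In particular box $i$ is inspected at stage $T$. The look made there precedes $(i,n)$, so its index is less than $T$. It is therefore late, contrary to the choice of $T$.

Thus every look of positive weight is made by stage $D(i,n)\le\lceil c_m\kappa(i,n)\rceil$. This is (2.5). ∎

## 5. An Approximation

The *myopic plan* $\delta^0$ inspects, at each stage, $m$ boxes whose next looks have the greatest weights. Ties between positive weights are broken as in the list of Lemma 2. This is the direct analogue of Chew's plan. We first determine when it remains uniformly optimal, and how much delay it can cause. The argument for (ii) adapts Graham's bound for list scheduling [15].

**Theorem 4:** *Let $2\le m<R$.*

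*(i) Fix $\alpha_1,\dots,\alpha_R$ in the geometric model. If at most one of them is smaller than $\max_i\alpha_i$, then $\delta^0$ is uniformly optimal for every prior. Otherwise there is a prior for which no plan is uniformly optimal.*

*(ii) In every regular problem, $P[N>(2-1/m)k\mid\delta^0]\le q_k$ for all $k$. No smaller factor holds for $\delta^0$ in all regular problems.*

**Proof:** (i) Assume the condition holds. Let $\mu_t$ be the $m$th largest weight of a next look at the start of stage $t$. It is nonincreasing in $t$, so every look made in the first $k$ stages has weight at least $\mu_k$.

Consider a box $i$ skipped in one of these stages. Let $s\le k$ be the last such stage, and let $v$ be the weight of its next look at that time. After stage $k$ its next look has weight $v\alpha_i^{k-s}$. The $m$ boxes chosen at stage $s$ had weights at least $v$, and at least $m-1$ of them have $\alpha_j\ge\alpha_i$. At the start of stage $k$, these $m-1$ boxes and box $i$ all have weights at least $v\alpha_i^{k-s}$. Hence $v\alpha_i^{k-s}\le\mu_k$.

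It follows that $\delta^0$ has made $mk$ heaviest looks among those $(i,n)$ with $n\le k$. No plan can do better in $k$ stages.

If the condition fails, there are distinct boxes $i,j,j'$ with $\alpha_i>\max(\alpha_j,\alpha_{j'})$. Choose $\varepsilon>0$ with $(1-\varepsilon)\alpha_i>\max(\alpha_j,\alpha_{j'})$, and a set $S$ of $m$ boxes containing $j$ and $j'$ but not $i$. Choose the prior so that the first looks have a common weight $v$ on $S$, weight $(1-\varepsilon)v$ at $i$, and weight zero elsewhere.

A uniformly optimal plan must begin with $S$, so it has $n_i(2)\le1$. Disregard its inspections outside $S\cup\{i\}$. If it inspects $j$ or $j'$ twice in the first two stages, transfer one of those inspections to $i$. If not, it has made at most $2m-1$ inspections, and we add one at $i$. In either case we obtain a strictly better allocation of norm at most 2, which is a contradiction.

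(ii) Let $1\le n\le z_i(k)$, and let $y$ count the looks in the list up to and including $(i,n)$. Then $y_i=n\le k$. Since $(i,n)$ was accepted for $k$, so was every earlier look $(j,n')$ with $n'\le k$. Hence $\sum_j\min(y_j,k)\le mk$.

Let $h$ be the number of boxes with $y_j>k$, so that $h<m$. The remaining boxes other than $i$ contain at most $(m-h)k-n$ of the earlier looks. Each stage which skips box $i$ before $(i,n)$ is made uses at least $m-h$ of those looks. There are thus at most $k-n/m$ such stages, and $(i,n)$ is made by stage $n+k-n/m\le(2-1/m)k$.

For sharpness, give each of $m$ boxes exactly $(m-1)K$ looks of positive weight, and give one more box $mK$ looks of smaller positive weight. Then $q_{mK}=0$, while $\delta^0$ needs $(2m-1)K$ stages to make all these looks. ∎

Since $c_m<2-1/m$ for $m\ge2$, the plan $\delta^*$ has a strictly smaller delay factor than the myopic plan.

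In expectation the myopic plan does better, and here we can allow unequal times. Let an inspection of box $i$ take time $t_i>0$, without interruption, its result being known at the end. No two searchers may occupy a box at once. *Blackwell's rule* sends the free searchers at once to the unoccupied boxes whose next looks have the greatest ratios $w_{i,n}/t_i$. Put

$$\gamma_m=1+\max_{j=0,\dots,m}\frac{\sqrt{j(4m-3j)}-j}{2m}.$$

**Theorem 5:** *In every regular problem, the expected time to detection under Blackwell's rule is at most $\gamma_m\le4/3$ times that under any plan. If $R\ge2m-1$, the factor $\gamma_m$ is best possible over regular problems, even with equal times.*

As $\gamma_1=1$, this contains Blackwell's theorem. The proof reduces the problem to sums of squared loads, as Jäger and Skutella [16] do for independent jobs. The constant $4/3$ for such sums is due to Avidor, Azar and Sgall [17]. Here the looks of a box form a chain, and may be separated in time and shared among the searchers.

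**Proof:** Let $t_\ell$ and $C_\ell$ be the duration and completion time of the look $\ell$. For $\lambda>0$, the set $L_\lambda=\{\ell:w_\ell/t_\ell>\lambda\}$ is finite and forms an initial segment of each box. The expected time to detection is

$$\sum_\ell w_\ell C_\ell=\int_0^\infty\sum_{\ell\in L_\lambda}t_\ell C_\ell\,d\lambda.$$

Fix $\lambda$, and let $I$ be the integral over time of the unfinished work of $L_\lambda$. Then

$$\sum_{\ell\in L_\lambda}t_\ell C_\ell=I+\tfrac12\sum_{\ell\in L_\lambda}t_\ell^2.$$

The last term is the same for all plans, so it suffices to compare the values of $I$.

Under Blackwell's rule, let $\tau$ be the first time at which fewer than $m$ searchers work on $L_\lambda$. At that time every box with unfinished work in $L_\lambda$ is occupied. Whenever such a box becomes free thereafter, so does a searcher, and the box is taken again at once. Let $r_1,\dots,r_m$ be the amounts of this work left in those boxes at time $\tau$, padded with zeros. The total work is $W=m\tau+\sum_h r_h$, and

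$$2I=\sum_{h=1}^m(\tau+r_h)^2. \tag{5.1}$$

Choose $\theta\ge0$ with $\sum_h\max(\theta,r_h)=W$, that is, with $m\tau=\sum_h(\theta-r_h)_+$. Under any plan the work unfinished at time $s$ is at least $W-ms$, and also at least $\sum_h(r_h-s)_+$. Using the first bound for $s\le\theta$ and the second for $s>\theta$, we see that every plan has

$$2I\ge\sum_{h=1}^m\max(\theta,r_h)^2. \tag{5.2}$$

We compare the right sides of (5.1) and (5.2). They agree if $\theta=0$. Otherwise hold $\theta$ and the $r_h$ exceeding $\theta$ fixed, and let the other $r_h$ vary in $[0,\theta]$. Then $\tau$ is an affine function of these variables, (5.1) is convex in them, and (5.2) is constant. We may therefore suppose that each is $0$ or $\theta$.

Now some number $j$ of the $r_h$ are at least $\theta$ and the rest vanish. With $y=j/m$ we have $\tau=(1-y)\theta$. If $y$ is 0 or 1, the two sums agree. Otherwise let $g$ be the positive root of $g(g+y)=y(1-y)$. Then $1+g\le\gamma_m$ and $(1-y)(1+y/g)=1+g$. From $2\tau r_h\le gr_h^2+\tau^2/g$ we obtain

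$$\sum_h(\tau+r_h)^2\le m\tau^2\Big(1+\frac yg\Big)+(1+g)\sum_h r_h^2=(1+g)\Big[(m-j)\theta^2+\sum_h r_h^2\Big]. \tag{5.3}$$

This is the required comparison. Also $g\le\frac13$, because $\frac13(\frac13+y)-y(1-y)=(y-\frac13)^2\ge0$. Hence $\gamma_m\le4/3$.

For sharpness let $m\ge2$, let all times be 1, and choose $j$ with $0<j<m$ attaining the maximum in $\gamma_m$. Let $\tau$ be a large multiple of $m-j$, and put $r=\lfloor\tau/g\rfloor$. Give each of $m$ boxes $\tau$ looks of weight proportional to $1+\varepsilon$. Give each of $j$ further boxes $r$ looks of weight proportional to 1.

Blackwell's rule exhausts the first $m$ boxes before starting the others. A competing plan assigns $j$ searchers to the further boxes from the start. By Lemma 1, its other $m-j$ searchers can exhaust the first $m$ boxes in $\theta=m\tau/(m-j)$ stages. As $\varepsilon\to0$ and $\tau\to\infty$, the ratio of the expected times is asymptotic to

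$$\frac{(m-j)\tau^2+j(\tau+r)^2}{(m-j)\theta^2+jr^2}.$$

This tends to $1+g=\gamma_m$, since (5.3) is an equality when each nonzero $r_h$ equals $\tau/g$. ∎

Two limits of these results should be noted. The lower bounds in Theorems 1–3 hold within the geometric model, but sharpness in Theorems 4(ii) and 5 has been shown only over regular problems. Overlook probabilities which depend on the searcher as well as on the box are not covered.
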